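# STL Synthesis for Well-Conditioned Linear Systems with Bounded Task Overlap: An Approximation Scheme Polynomial in Dimension and Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time linear systems with state and input bounds under Signal Temporal Logic (STL) specifications with polyhedral predicates. We give a deterministic algorithm that either returns a controller meeting the specification and the bounds up to a tolerance $\epsilon$, or certifies that no controller meets them exactly. For fixed $\epsilon$, its running time is polynomial jointly in the state dimension, the input dimension, the horizon and the number of tasks. We assume a stabilizable system with a bounded conditioning constant, a bounded total size of simultaneously active tasks, and bounded delays inside each task.

Without disturbances, tasks may nest temporal operators and disjunctions freely. The algorithm then also returns a forward invariant time-varying convex set, and it minimizes a convex polyhedral cost up to $\epsilon$ per unit time. For disturbances in a polytope with a fixed number of vertices, it computes feedback controllers for always-eventually and eventually-always tasks over short subformulas. The dependence on the tolerance is $2^{O(1/\epsilon^2)}$ in the first case and $2^{2^{O(1/\epsilon^2)}}$ in the second. Both are optimal under the Exponential Time Hypothesis.

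## I. Introduction

A convenient way to enforce an STL task [2], [3] is to keep the state inside a suitable time-varying set [4]. Marchesini, Liu, Lindemann and Dimarogonas [1] compute such a set for linear systems by linear programming and then plan inside it with RRT$^\star$. Their aim is to avoid the poor scaling of mixed-integer encodings on long and complex missions.

Their method leaves three obstacles. Its linear program has variables for every vertex of the state set, so its size is exponential in the dimension when that set is a box. The times at which tasks are served are fixed beforehand, so infeasibility of the program does not rule out the mission. Finally, disjunctions cannot occur under temporal operators.

We ask whether linear programming and forward invariance can give a method that is *complete*, chooses all service times itself, and is polynomial in *both* dimension and horizon. Under the assumptions of Section III the answer is yes for every fixed tolerance, and we determine the price of the tolerance.

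*Contributions.* Fix the conditioning constant of the system, which also bounds the delays inside tasks, and the total size of simultaneously active tasks.

1. We construct a finite game that is complete for the synthesis problem and sound up to $\epsilon$ (Theorem 1). Its number of states per time step does not depend on the state dimension, the input dimension or the horizon.
2. We obtain an approximation scheme polynomial in the dimensions, the horizon and the number of tasks (Theorem 2). Without disturbances it handles nested formulas, obstacles in a workspace of fixed dimension, and convex polyhedral costs. With a fixed number of disturbance vertices it handles a class that contains the conjunctive fragment of [1]. If the state and input bounds are strictly feasible with a fixed reserve, they are met exactly (Corollary 1).
3. We prove matching lower bounds in $\epsilon$ under the Exponential Time Hypothesis (Theorem 3). The first already holds in the fragment of [1] with one recurring task.

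The main idea is that short plans need not agree on the state. Suppose each time window has its own feasible trajectory, and overlapping windows agree only on which convex predicates hold at each time. The average of the trajectories covering a given time satisfies the same predicates and nearly satisfies the dynamics. A search therefore needs to remember predicates, but no states.

These are worst-case complexity results. The constants are large, and we make no claim of real-time performance.

*Related work.* Mixed-integer encodings [5], [6] and enumeration of implicants [7] are complete in discrete time, given exact solvers, but their worst-case effort is exponential in the horizon. A convex fragment whose only temporal operator is *always* is solvable in polynomial time [5]. Nested tasks are treated through reachable sets in [8].

The closest successors of [1] use graphs of convex sets [9], [10]. The relaxation in [10] is polynomial in the dimension once an automaton and a convex decomposition are fixed, but that method is not complete. Robustly complete abstractions exist even for nonlinear systems [11], but they grid the state and input sets. Abstractions by mode sequences [12] avoid the state grid for incrementally stable switched systems, but enumerate sequences of control modes. To our knowledge, no earlier method is robustly complete for recurring or disjunctive STL tasks in time polynomial in both dimensions and the horizon.

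Several ingredients below are known. States made of finite output strings go back to $l$-complete approximations [13]. Averaging staggered finite-horizon solutions is used in online convex optimization [14] and is related to the shifting technique [15]. We also use vertex scenario trees [16], invariant error tubes [17], sum-up rounding [18], and a sampling estimate in the spirit of [3]. Our contribution is to show that agreement on predicates alone makes independently solved windows causally realizable, and to derive the resulting upper and lower bounds.

*Organization.* Sections II and III give the model and the problem. Section IV turns tasks into sets of words, and Section V turns words into controllers. Section VI presents the algorithm, Section VII the lower bounds, and Section VIII concludes.

*Notation.* We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the $\infty$-norm and its induced matrix norm. The empty string is $\varnothing$, and $|s|$ is the length of a string $s$. Constants in $O(\cdot)$ depend only on the constant $\Lambda$ introduced in Section III.

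## II. Preliminaries

We work on an interval $[0,T]$, with $T$ a positive integer, and with the system

$$\dot x=Ax+Bu+p,\qquad x(0)=x_0. \tag{1}$$

The state $x\in\mathbb R^n$ and the input $u\in\mathbb R^m$ should stay in the polytopes $\mathbb X=\{x\mid D_xx\le c_x\}$ and $\mathbb U=\{u\mid D_uu\le c_u\}$. The disturbance is an unknown measurable signal with values in $\mathbb P=\mathrm{co}\{p_1,\dots,p_V\}$. The case $V=1$ is the disturbance-free model of [1].

A *controller* maps disturbance signals to bounded measurable input signals and is causal: if two disturbances agree a.e. on $[0,t]$, so do the corresponding inputs. This includes all well-posed state feedback laws with memory. A time-varying set $\mathcal B(t)$ is *forward invariant* under a feedback law if every closed-loop solution that is in the set at some time stays in it afterwards.

### A. Signal Temporal Logic

A predicate $\mu^h$ is given by a function

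$$h(x)=\max_{j\in[J]}h_j(x),\qquad h_j(x)=\min_i\{d_{ji}^Tx+c_{ji}\}. \tag{2}$$

We call the concave functions $h_j$ its *pieces*. A piece may contain any number of affine functions. The convex predicates of [1] have $J=1$. Formulas follow the grammar

$$\theta::=\top\mid\bot\mid\mu^h\mid\theta_1\wedge\theta_2\mid\theta_1\vee\theta_2\mid\theta_1U_{[a,b]}\theta_2\mid\theta_1R_{[a,b]}\theta_2 .$$

For a continuous signal $\zeta$, the robustness $\rho^\theta(\zeta,t)$ equals $+\infty$, $-\infty$ and $h(\zeta(t))$ in the first three cases. Conjunction is a minimum, disjunction is a maximum, and

$$\rho^{\theta_1U_{[a,b]}\theta_2}(\zeta,t)=\max_{\tau\in[a,b]}\min\Big\{\rho^{\theta_2}(\zeta,t+\tau),\ \min_{\tau'\in[0,\tau]}\rho^{\theta_1}(\zeta,t+\tau')\Big\}. \tag{3}$$

The release operator $R$ is defined by exchanging $\min$ and $\max$ in (3). We set $F_{[a,b]}\theta=\top U_{[a,b]}\theta$ and $G_{[a,b]}\theta=\bot R_{[a,b]}\theta$.

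Every bounded STL formula over convex polyhedral predicates can be written in this grammar. Indeed, negations can be pushed to the predicates, and a negated convex predicate has the form (2).

The *size* of a formula is the number of nodes of its syntax tree, with each predicate counting as one node. Its horizon $t_{hr}$ is the largest sum of upper endpoints $b$ along a branch of that tree.

## III. Problem Formulation

A specification is a conjunction of tasks $\varphi_l$ with start times $t_l$:

$$\phi=\bigwedge_l F_{[t_l,t_l]}\varphi_l. \tag{4}$$

The *span* of task $l$ is $[t_l,t_l+t_{hr}(\varphi_l)]$, and it lies in $[0,T]$. An instance also contains a target robustness $r$ and a tolerance $\epsilon\in(0,1]$. When $V=1$, it may contain a running cost $\ell(x,u)$, given as a maximum of affine functions. The cost of a controller is then $\int_0^T\ell\,dt$. All data are rational, and $S$ is their total bit length.

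**Assumption 1 (conditioning).** We are given an integer $\Lambda\ge1$ and a gain $K$ such that, with $A_K=A+BK$,

$$\|A\|,\ \|B\|,\ \|K\|,\ \|A_K\|,\ \int_0^\infty\|e^{A_Kt}\|\,dt\ \le\ \Lambda .$$

The sets $\mathbb X,\mathbb U,\mathbb P$ lie in the ball of radius $\Lambda$ about the origin. The rows of $D_x,D_u$ and the vectors $d_{ji}$ have $1$-norm at most $\Lambda$. The function $\ell$ is $\Lambda$-Lipschitz.

**Assumption 2 (width and delays).** The tasks whose spans meet any one time interval of length $\epsilon$ have total size at most $w\ge1$. Every lower endpoint $a$ inside a task $\varphi_l$ is at most $\Lambda$.

There is no further restriction on the start times, the upper endpoints or the number of tasks. When $V\ge2$, our algorithm needs one more condition.

**Definition 1.** A task is *two-level* if it is $G_{[0,b]}F_{[0,b']}\theta$ or $F_{[0,b]}G_{[0,b']}\theta$, where $\theta$ is any formula with $t_{hr}(\theta)\le\Lambda$. Operators with interval $[0,0]$ may be omitted.

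Every elementary task of [1] is two-level after its start time is extracted. For example, $G_{[a,b]}F_{[a',b']}\mu^h$ is the task $G_{[0,b-a]}F_{[0,b'-a']}\mu^h$ started at time $a+a'$.

**Example 1.** For a team of identical stabilizable agents, $A,B,K$ are block diagonal, so $\Lambda$ does not depend on the team size. A convex formation constraint on all relative positions is one predicate. A common wind in a three-dimensional box has $V=8$.

Polytopic obstacles in a workspace of fixed dimension also form one predicate. Their clearance function is $\min_o\max_f g_{o,f}$ with affine $g_{o,f}$. It equals the maximum of $\min_o g_{o,f(o)}$ over all selections $o\mapsto f(o)$. One selection for each cell of the hyperplane arrangement $\{g_{o,f}=g_{o,f'}\}$ suffices, so $J$ is polynomial. In contrast, our bounds are not polynomial for pairwise collision avoidance in a growing team. $\square$

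**Definition 2.** For $\epsilon\ge0$, a controller is *$\epsilon$-correct* if, for every disturbance, the resulting signals $\zeta_x,\zeta_u$ satisfy

$$\rho^\phi(\zeta_x,0)\ge r-\epsilon,\qquad D_x\zeta_x(t)\le c_x+\epsilon\mathbf 1,\qquad D_u\zeta_u(t)\le c_u+\epsilon\mathbf 1$$

for a.e. $t\in[0,T]$.

**Problem 1.** Return an $\epsilon$-correct controller, or report correctly that no $0$-correct controller exists.

Subtracting $r$ from all predicates lets us take $r=0$, which we do except in Corollary 1. When $V=1$, a disjunction of specifications (4) is handled by solving each disjunct separately.

## IV. From STL Tasks to Words: Sampling and Monitoring

Fix the sampling period, the number of steps, the window length and a sampling allowance as

$$\Delta=\Big\lceil \frac{50(w+V)\Lambda^7}{\epsilon}\Big\rceil^{-1},\qquad N=\frac T\Delta,\qquad W=\frac1{\Delta^2},\qquad \gamma=3(w+1)\Lambda^3\Delta. \tag{5}$$

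### A. Sampling

The *rounded formula* is obtained from $\phi$ by replacing every endpoint and start time $\tau$ by $\lfloor\tau/\Delta\rfloor$. Let $\hat\rho$ be its robustness at step $0$ on a sequence $(x_k)_{k=0}^N$, with the offsets in (3) restricted to integers.

**Lemma 1.** If $\zeta$ is $L$-Lipschitz and $x_k=\zeta(k\Delta)$, then

$$\hat\rho-(w+1)\Lambda L\Delta\ \le\ \rho^\phi(\zeta,0)\ \le\ \hat\rho+(w+1)\Lambda L\Delta .$$

*Proof.* The map $\tau\mapsto\lfloor\tau/\Delta\rfloor$ sends every interval $[a,b]$ onto $\{\lfloor a/\Delta\rfloor,\dots,\lfloor b/\Delta\rfloor\}$. Hence $\hat\rho$ can be written with the same nested maxima and minima over real offsets as $\rho^\phi(\zeta,0)$. The only difference is that a predicate read at time $\sum_i\tau_i$ is now read at time $\Delta\sum_i\lfloor\tau_i/\Delta\rfloor$.

Each sum has at most $w+1$ terms, including the start time. Each predicate value therefore changes by at most $(w+1)\Lambda L\Delta$. Maxima and minima preserve this bound. $\blacksquare$

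### B. Letters and words

Task $l$ is *live* at step $k$ if

$$\lfloor t_l/\Delta\rfloor\le k\le\lfloor (t_l+t_{hr}(\varphi_l))/\Delta\rfloor .$$

The rounded formula reads the predicates of a task only while it is live. The span of a task live at step $k$ meets $[k\Delta,(k+1)\Delta]$, so the live tasks have total size at most $w$.

A *letter* $\sigma$ at step $k$ assigns a value $\sigma(h)\in\{0,\dots,J\}$ to every predicate occurrence in a live task. A nonzero value names a piece that is required to hold. There are at most $(J+1)^w$ letters at each step, and each defines a polytope

$$Z_k(\sigma)=\{x\in\mathbb X\mid h_{\sigma(h)}(x)\ge-\gamma\ \text{ whenever }\sigma(h)\ne0\}.$$

The *canonical letter* of $x\in\mathbb X$ assigns to $h$ the least $j$ with $h_j(x)\ge-\gamma$, and $0$ if there is none. Its polytope contains $x$.

A word $\sigma_0\cdots\sigma_N$ is *accepted* if the rounded formula is true when $\mu^h$ is read as true at step $k$ exactly if $\sigma_k(h)\neq0$. Thresholding at $-\gamma$ turns minima into conjunctions and maxima into disjunctions, and the formula has no negations. This gives two facts.

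- **(F1)** If a word is accepted and $x_k\in Z_k(\sigma_k)$ for all $k$, then $\hat\rho\ge-\gamma$.
- **(F2)** If $x_k\in\mathbb X$ for all $k$ and $\hat\rho\ge-\gamma$, then the word of canonical letters is accepted.

**Lemma 2.** The accepted words are recognized by a deterministic step-dependent automaton that reads them backward and has $N^{O(w)}2^{O(w/\Delta)}$ states per step. If all tasks are two-level, there is also such an automaton that reads them forward. Both can be built in time polynomial in this bound and in $S$.

*Proof.* See Appendix A. $\blacksquare$

## V. From Words to Controllers: Forward Invariance

### A. Window programs

For $0\le j\le N$, let $W_j=\min\{W,N-j\}$, and let $\mathcal T_j$ be the set of strings over $[V]$ of length at most $W_j$. A string describes a sequence of vertex disturbances starting at step $j$.

A *pattern* $\pi$ at step $j$ assigns to each $s\in\mathcal T_j$ a letter $\pi(s)$ at step $j+|s|$. For $V=1$, a pattern is just a word of at most $W+1$ letters. A pattern is *feasible* if the following linear constraints in the variables $x_s,u_s$ have a solution:

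$$\begin{aligned}
&x_s\in Z_{j+|s|}(\pi(s)) && \text{for } s\in\mathcal T_j,\\
&u_{si}\in\mathbb U,\quad \|x_{si}-x_s-\Delta(Ax_s+Bu_{si}+p_i)\|\le2\Lambda^3\Delta^2 && \text{for } si\in\mathcal T_j,\ i\in[V],\\
&x_\varnothing=x_0 && \text{if } j=0 .
\end{aligned}\tag{6}$$

We store one solution for each feasible pattern. Note that the initial state of a window is free when $j>0$.

A pattern $\pi'$ at step $j+1$ is an *$i$-successor* of $\pi$ if $\pi'(s)=\pi(is)$ whenever $is\in\mathcal T_j$. This condition compares letters only. The two stored solutions may be far apart.

**Definition 3 (pattern game).** The planner chooses a feasible pattern $\pi_0$ at step $0$. For $k=0,\dots,N-1$, the environment chooses $i_k\in[V]$, and the planner then chooses a feasible $i_k$-successor $\pi_{k+1}$ of $\pi_k$. The planner wins if it can always move and the word $\sigma_k=\pi_k(\varnothing)$, $0\le k\le N$, is accepted.

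**Proposition 1.** If a $0$-correct controller exists, the planner has a winning strategy.

*Proof.* For a string $s=i_0\cdots i_{k-1}$, apply a disturbance equal to $p_{i_j}$ on $[j\Delta,(j+1)\Delta)$ for each $j<k$. Let $x[s]\in\mathbb X$ be the resulting state at time $k\Delta$. For $k\ge1$, let $u[s]\in\mathbb U$ be the mean input on $[(k-1)\Delta,k\Delta]$. By causality, these do not depend on the later disturbance.

Every closed-loop trajectory is $3\Lambda^2$-Lipschitz. Integrating (1) over one step gives

$$\|x[si]-x[s]-\Delta(Ax[s]+Bu[si]+p_i)\|\le\Lambda\int_0^\Delta3\Lambda^2\tau\,d\tau\le2\Lambda^3\Delta^2 .$$

After the environment has played $s$, let the planner choose the pattern that maps $s'$ to the canonical letter of $x[ss']$. The values $x[ss']$ and $u[ss']$ solve (6), and consecutive patterns are successors. Along any play, Lemma 1 gives $\hat\rho\ge-\gamma$. The word is therefore accepted by (F2). $\blacksquare$

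### B. Averaging overlapping windows

Consider a play in which the planner can always move. From the stored solution for $\pi_j$, extract the branch that the environment plays:

$$x^j_k=x_{i_j\cdots i_{k-1}}\quad(j\le k\le j+W_j),\qquad u^j_k=u_{i_j\cdots i_k}\quad(j\le k<j+W_j).$$

For $j<0$, put $x^j_k=x^0_k$ and $u^j_k=u^0_k$. Define

$$\bar x_k=\frac1W\sum_{j=k-W+1}^{k}x^j_k\quad(0\le k\le N),\qquad \bar u_k=\frac1W\sum_{j=k-W+1}^{k}u^j_k\quad(0\le k<N). \tag{7}$$

**Lemma 3.** We have $\bar x_0=x_0$, $\bar x_k\in Z_k(\sigma_k)$, $\bar u_k\in\mathbb U$, and

$$\|\bar x_{k+1}-\bar x_k-\Delta(A\bar x_k+B\bar u_k+p_{i_k})\|\le4\Lambda^3\Delta^2. \tag{8}$$

For a fixed strategy of the planner, $\bar u_k$ and $\bar x_{k+1}$ depend only on $i_0,\dots,i_k$.

*Proof.* All terms of $\bar x_0$ equal $x_0$. Iterating the successor relation gives $\pi_j(i_j\cdots i_{k-1})=\pi_k(\varnothing)=\sigma_k$. So every term of $\bar x_k$ lies in the same convex set $Z_k(\sigma_k)$. Likewise, every term of $\bar u_k$ lies in $\mathbb U$.

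Next,

$$\bar x_{k+1}=\frac1W\sum_{j=k-W+1}^{k}x^j_{k+1}+\frac{x^{k+1}_{k+1}-x^{k-W+1}_{k+1}}{W}.$$

By averaging the dynamic constraints in (6), the first term is within $2\Lambda^3\Delta^2$ of $\bar x_k+\Delta(A\bar x_k+B\bar u_k+p_{i_k})$. The second has norm at most $2\Lambda/W=2\Lambda\Delta^2$. This proves (8).

The last claim holds because $i_0,\dots,i_k$ determine $\pi_0,\dots,\pi_{k+1}$. $\blacksquare$

### C. Closing the loop

The environment in the game plays only vertices of $\mathbb P$. The next lemma converts an arbitrary disturbance into such moves.

**Lemma 4.** Each index $i_k$ can be chosen at time $k\Delta$, from the past state and input, so that

$$g(t)=\int_0^t\big(p(\tau)-p_{i_{\lfloor\tau/\Delta\rfloor}}\big)\,d\tau\qquad\text{satisfies}\qquad\|g(t)\|\le6V\Lambda\Delta\quad\text{on }[0,T].$$

*Proof.* See Appendix B. $\blacksquare$

Feed these indices to a winning strategy. Let $\bar\zeta$ be the piecewise linear signal with $\bar\zeta(k\Delta)=\bar x_k$, and apply

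$$u(t)=\bar u_k+K\big(x(t)-\bar\zeta(t)\big),\qquad t\in[k\Delta,(k+1)\Delta). \tag{9}$$

By Lemmas 3 and 4, both $\bar u_k$ and the restriction of $\bar\zeta$ to this interval are known at time $k\Delta$. Thus (9) is a controller.

**Theorem 1.** Under Assumptions 1 and 2, the following hold.

1. There are at most $(J+1)^{w(1+V+\dots+V^W)}$ patterns at each step. This bound is independent of $n$, $m$ and $T$.
2. If the planner has no winning strategy, no $0$-correct controller exists.
3. For every winning strategy, the controller (9) is $\epsilon$-correct.
4. If $V=1$, every winning play gives a set $\mathcal B^\phi(t)=\bar\zeta(t)+E$ that is forward invariant under (9), where $E$ is a compact convex neighborhood of the origin. Every continuous signal that stays in $\mathcal B^\phi(t)$ has robustness at least $-\epsilon$.

*Proof.* Item 1 counts the assignments of letters to $\mathcal T_j$. Item 2 is Proposition 1.

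For item 3, (8) shows that $\bar\zeta$ is Lipschitz with constant $3\Lambda^2+4\Lambda^3\Delta\le7\Lambda^3$. On step $k$, let

$$d(t)=A\bar\zeta(t)+B\bar u_k+p_{i_k}-\dot{\bar\zeta}(t).$$

Then $\|d(t)\|\le4\Lambda^3\Delta+7\Lambda^4\Delta\le11\Lambda^4\Delta$. The error $e=\zeta_x-\bar\zeta$ starts at zero and satisfies $\dot e=A_Ke+d+\dot g$. Equivalently,

$$\tfrac{d}{dt}(e-g)=A_K(e-g)+A_Kg+d .$$

Variation of constants and Assumption 1 give

$$\|e(t)\|\le(1+\Lambda^2)\sup\|g\|+\Lambda\sup\|d\|\le23V\Lambda^5\Delta. \tag{10}$$

Since $\bar\zeta(t)\in\mathbb X$ and $\bar u_k\in\mathbb U$, the state and input inequalities are violated by at most $\Lambda^2\sup\|e\|\le\epsilon$.

By Lemma 3, (F1) and Lemma 1,

$$\rho^\phi(\bar\zeta,0)\ge-\gamma-7(w+1)\Lambda^4\Delta\ge-20w\Lambda^4\Delta .$$

Robustness is $\Lambda$-Lipschitz in the supremum norm. So every continuous signal within distance $23V\Lambda^5\Delta$ of $\bar\zeta$ has robustness at least $-23(w+V)\Lambda^6\Delta\ge-\epsilon$. By (10), this includes $\zeta_x$.

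For item 4, $V=1$ gives $g=0$. Let $E$ be the closure of

$$\Big\{\int_0^\infty e^{A_K\tau}f(\tau)\,d\tau\ \Big|\ f\text{ measurable},\ \sup\|f\|\le11\Lambda^4\Delta\Big\}.$$

This set is convex and lies in the ball of radius $11\Lambda^5\Delta$, so the preceding robustness estimate applies. A constant function $f$ gives the point $-A_K^{-1}f$, so $E$ is a neighborhood of the origin. Finally, for $t\ge t'$,

$$e(t)=e^{A_K(t-t')}e(t')+\int_0^{t-t'}e^{A_K\tau}d(t-\tau)\,d\tau .$$

Concatenating integrands and taking limits shows that $e(t')\in E$ implies $e(t)\in E$. $\blacksquare$

## VI. Synthesis via Graph Search

When $V=1$, we give the program (6) at step $j$ the objective

$$\text{minimize}\quad\sum_{k=j}^{j+W_j-1}\kappa_{j,k}\,\Delta\,\ell(x^j_k,u^j_k),\qquad \kappa_{0,k}=\frac{W-k}{W},\qquad\kappa_{j,k}=\frac1W\ \ (j\ge1). \tag{11}$$

Here $x^j_k,u^j_k$ denote the variables along the only branch. This is a linear program. We store an optimal solution and call its value $C_j(\pi)$. The number $\kappa_{j,k}$ is exactly the weight of window $j$ in (7), so these weights sum to one for each $k<N$.

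**Algorithm 1.**

1. Compute (5). For every step and every pattern, solve (6), with objective (11) if $V=1$. Discard the infeasible patterns.
2. If $V=1$, form the layered graph whose vertices consist of a step, a feasible pattern and a state of the backward automaton. Find a winning play minimizing $\sum_jC_j(\pi_j)$ by a shortest-path computation from step $N$ to step $0$.
3. If $V\ge2$, form the product of the pattern game with the forward automaton. Solve it by backward induction.
4. If the planner wins, return (9). Otherwise, report that no $0$-correct controller exists.

**Theorem 2.** Let Assumptions 1 and 2 hold.

1. If $V=1$, Algorithm 1 solves Problem 1 in time
$$(J+1)^{O(w^3/\epsilon^2)}\;T^{O(w)}\;S^{O(1)}.$$
The cost of the returned controller exceeds that of any $0$-correct controller by at most $\epsilon T$.
2. If $V\ge2$ and all tasks are two-level, Algorithm 1 solves Problem 1 in time
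$$(J+1)^{V^{O((w+V)^2/\epsilon^2)}}\;T^{O(w)}\;S^{O(1)}.$$

*Proof.* Correctness follows from Theorem 1 and Lemma 2.

Each linear program has bit length polynomial in $S$ and $|\mathcal T_j|$, and is solved in time polynomial in that length. The graph computations are polynomial in $N$, the number of patterns and the number of automaton states. We have $W=O((w+V)^2/\epsilon^2)$. Moreover, $|\mathcal T_j|\le W+1$ if $V=1$, and $|\mathcal T_j|\le V^{W+1}$ otherwise. Substituting into Theorem 1 and Lemma 2 gives both running times.

It remains to bound the cost when $V=1$. Take a $0$-correct controller of cost $C$, with sampled states $x_k$ and mean inputs $u_k$. These solve all the window programs of the winning play in Proposition 1. The play $(\pi_j)$ selected by the algorithm therefore satisfies

$$\sum_k\Delta\,\ell(\bar x_k,\bar u_k)\ \le\ \sum_jC_j(\pi_j)\ \le\ \sum_k\Delta\,\ell(x_k,u_k)\ \le\ C+3\Lambda^3\Delta T .$$

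The first inequality is convexity applied to (7). The second uses optimality and $\sum_j\kappa_{j,k}=1$. The third uses Jensen's inequality in the input and the speed bound $3\Lambda^2$.

By (9) and (10), the closed-loop pair $(\zeta_x(t),\zeta_u(t))$ is within $30\Lambda^6\Delta$ of $(\bar x_k,\bar u_k)$ during step $k$. Its cost is thus at most $C+33\Lambda^7\Delta T\le C+\epsilon T$. $\blacksquare$

A strict feasibility condition removes the tolerance on the state and input bounds.

**Corollary 1.** In either case of Theorem 2, suppose that some controller, regardless of $\phi$, always satisfies all state and input inequalities with slack $1/\Lambda$. Then Problem 1 can be solved with the same time and cost bounds so that any returned controller satisfies $\zeta_x(t)\in\mathbb X$ and $\zeta_u(t)\in\mathbb U$ exactly.

*Proof.* Put $\nu=\epsilon/(4\Lambda^2)$. Mix any $0$-correct controller with the strictly feasible one, using weights $1-\nu$ and $\nu$. By linearity, the states mix in the same way. The mixture has slack $\nu/\Lambda$ and robustness at least $r-\epsilon/2$, and its cost is higher by at most $\epsilon T/2$.

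Now apply Theorem 2 with the bounds tightened by $\nu/\Lambda$, target $r-\epsilon/2$ and tolerance $\nu/\Lambda$. $\blacksquare$

The strictly feasible controller need not be known. Bisection on $r$ then approximates the best achievable worst-case robustness to any fixed additive error in polynomial time.

## VII. Lower Bounds

A window in our construction lasts on the order of $1/\epsilon$ time units and is sampled on the order of $1/\epsilon$ times per unit. We now show that the resulting exponent is necessary. We use the Exponential Time Hypothesis (ETH) through the following consequence of the sparsification lemma [19]: 3-SAT with $M$ clauses has no deterministic $2^{o(M)}$-time algorithm.

**Theorem 3.** There are absolute constants $\Lambda$ and $w$ such that the following hold for instances satisfying Assumptions 1 and 2, with $J\le3$ and two-level tasks.

1. Under ETH, Problem 1 with $V=1$ cannot be solved in time $2^{o(1/\epsilon^2)}(TS)^{O(1)}$. This holds even for decoupled single and double integrators, convex predicates, and a conjunction of always-tasks with one always-eventually task.
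2. Under ETH, Problem 1 with $V=2$ cannot be solved in time $2^{2^{o(1/\epsilon^2)}}(TS)^{O(1)}$.
3. If $V$ is unrestricted, Problem 1 is NP-hard for $\epsilon=1/20$ and $T=5$.

*Proof.* See Appendix C. $\blacksquare$

For fixed $\Lambda,w,J,V$, items 1 and 2 match Theorem 2 up to the constant multiplying $1/\epsilon^2$. Item 3 shows that, unless P = NP, the running time cannot also be polynomial in the number of disturbance vertices.

## VIII. Conclusion

For well-conditioned linear systems and specifications with bounded width and delays, linear programs on overlapping windows give a robustly complete synthesis method. At fixed tolerance it is polynomial in the dimensions, the horizon and the number of tasks. The same holds for feedback synthesis with two-level tasks and a fixed number of disturbance vertices. Under ETH, the dependence on the tolerance is optimal in both settings. Nonlinear dynamics, multiplicative cost guarantees, and practical variants that generate patterns on demand are not addressed here.

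## Appendix

### A. Proof of Lemma 2

All endpoints in this proof are the rounded integers. Put $H=\Lambda/\Delta$.

*Backward automaton.* For a subformula $\theta_1U_{[a,b]}\theta_2$, let $D(k)$ be the least $D\ge0$ such that $\theta_2$ holds at $k+D$ and $\theta_1$ holds at $k,\dots,k+D$. Put $D(k)=\infty$ if there is none or if it exceeds $N$. Then:

- $D(k)=\infty$ if $\theta_1$ fails at $k$;
- $D(k)=0$ if both $\theta_1$ and $\theta_2$ hold at $k$;
- otherwise $D(k)=1+D(k+1)$, with values above $N$ replaced by $\infty$.

The subformula holds at $k$ exactly when $\theta_1$ holds at $k,\dots,k+a$ and $D(k+a)\le b-a$. A release subformula is evaluated in the same way, as $\neg(\neg\theta_1U_{[a,b]}\neg\theta_2)$.

For each live task, the automaton stores the counters $D(k)$. It also stores the truth values, at steps $k,\dots,k+H$, of all subformulas and all tests $D\le b-a$. Since $a\le H$, this record can be computed from the leaves upward, using $\sigma_k$ and the record at step $k+1$.

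A record is initialized as if all predicates were false after the last live step of its task. This does not affect the verdict of the task. At the start step of the task, the automaton rejects if the task is false and otherwise drops the record. There are at most $(N+2)^w2^{2w(H+1)}$ joint records per step.

*Forward automaton.* For a two-level task, store the predicate truth values of the last $H+1$ steps. They yield the truth values of $\theta$ in order, with a fixed delay of at most $H$ steps. Only the first $b+b'+1$ values from the start step matter, and these are available by the last live step.

The task $G_{[0,b]}F_{[0,b']}\theta$ holds exactly when these values contain no run of $b'+1$ false values. The task $F_{[0,b]}G_{[0,b']}\theta$ holds exactly when they contain a run of $b'+1$ true values. One counter and one flag per live task decide either condition.

In both automata, every transition is computable in polynomial time. $\blacksquare$

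### B. Proof of Lemma 4

By (1), the mean of $p$ over step $k$ is determined by the state and input up to time $(k+1)\Delta$. Write it as $P\lambda_k$, where $P=[p_1\ \cdots\ p_V]$ and $\lambda_k$ is a probability vector chosen by a fixed rule.

Let $\mathbf e_i$ be the coordinate vectors of $\mathbb R^V$, and put $\lambda_{-1}=\mathbf e_1$ and $\xi_{-1}=0$. At time $k\Delta$, let $i_k$ index a largest coordinate of $\xi_{k-1}+\lambda_{k-1}$, and set

$$\xi_k=\xi_{k-1}+\lambda_{k-1}-\mathbf e_{i_k}.$$

The coordinates of each $\xi_k$ sum to zero. Those of $\xi_{k-1}+\lambda_{k-1}$ sum to one, so the selected coordinate is positive. By induction, all coordinates of $\xi_k$ exceed $-1$. Hence $\|\xi_k\|_1\le2V$, and

$$\|g((k+1)\Delta)\|=\Delta\,\|P(\xi_k+\lambda_k-\lambda_{-1})\|\le(2V+2)\Lambda\Delta .$$

Within a step, $g$ changes by at most $2\Lambda\Delta$. Since $2V+4\le6V$, the claim follows. $\blacksquare$

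### C. Proof of Theorem 3

Take a 3-SAT formula with $M\ge2$ clauses. Each reduction below takes polynomial time and has two properties. If the formula is satisfiable, a $0$-correct controller exists. If an $\epsilon$-correct controller exists, the formula is satisfiable. A solver for Problem 1 therefore decides satisfiability.

*Common construction.* All states start at zero. State coordinates are bounded in absolute value by $10$, and input coordinates by $2$. An inequality $f_1\le f_2$ stands for the predicate function $f_2-f_1$, and a list of affine inequalities stands for their minimum. We use $r=0$; adding the same constant to $r$ and to all predicates gives any positive target.

Each Boolean variable has a double integrator with position $q_i$. During $[0,2]$, it can be brought to rest at any point of $[-1,1]$. We impose the *freezing task*

$$G_{[2,T]}\big(\dot q_i=0\text{ for all }i\big).$$

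Under an $\epsilon$-correct controller, it implies $\|q(t)-q(2)\|\le\epsilon(t-2)$ for $t\ge2$.

Let $L_{c,k}(q)=\pm q_i$ be the signed coordinate of the $k$-th literal of clause $c$. Given a satisfying assignment, our controllers store it as $q\in\{-1,1\}^{\dim q}$ by time $2$. Conversely, if every clause $c$ has a literal with $L_{c,k}(q(2))>0$, the signs of $q(2)$ give a satisfying assignment.

All systems below are block diagonal. Their blocks are single integrators, double integrators and stable scalar systems. All predicate normals have $1$-norm at most $9$. Hence Assumption 1 holds with an absolute constant.

*Proof of item 1.* Add a single integrator $y$, and put

$$\epsilon=\frac1{16\lceil\sqrt M\rceil},\qquad\eta=4\epsilon,\qquad\delta=16\epsilon,\qquad T=\lceil2+(4M+1)\delta\rceil .$$

Define slots $I_i=[2+i\delta,\,2+(i+1)\delta]$ for $0\le i\le4M$. Slots whose index is divisible by $4$ are *free*. Impose the tasks

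$$G_{I_{4(c-1)+k}}\big(y\le\eta(L_{c,k}(q)-1)\big)\qquad(c\in[M],\ k\in[3]),$$

$$G_{[2,\,2+(4M-2)\delta]}F_{[0,3\delta]}(y\ge0).$$

An interval of length $\epsilon$ meets at most two slots, so the width is bounded.

Suppose that $q$ stores a satisfying assignment. Keep $y=-2\eta$ at all slot boundaries and throughout the slots of false literals. In every other slot, raise $y$ linearly to $0$ at the midpoint and lower it again. This needs speed $4\eta/\delta=1$, and all always-tasks hold. The first and last slots are free, and consecutive peaks are at most $3\delta$ apart. So the recurring task holds as well.

Conversely, take an $\epsilon$-correct controller. The three slots of clause $c$ form one window of the recurring task. At some time $t$ in one of them,

$$-\epsilon\le y(t)\le\eta\big(L_{c,k}(q(t))-1\big)+\epsilon ,$$

so $L_{c,k}(q(t))\ge1/2$. The drift of $q$ up to time $t$ is at most $\epsilon(4M+1)\delta\le80M\epsilon^2<1/2$. Thus $L_{c,k}(q(2))>0$, and the formula is satisfiable.

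Since $1/\epsilon^2=\Theta(M)$, the excluded running time would decide 3-SAT in time $2^{o(M)}$.

*A clause test.* In the other two reductions, the disturbance selects a clause after the assignment has been stored. We will define linear *scores* $\chi_c$ of the state and impose, at time $T$, the predicate

$$h=\max_{k\in[3]}\ \min_{c\in[M]}\big\{L_{c,k}(q)-8\chi_c+7\big\}. \tag{12}$$

It has two properties.

- **(T1)** Suppose that $q$ stores a satisfying assignment, all scores are at most $1$, and at most one score exceeds $3/4$. Then $h\ge0$. Indeed, a term with $\chi_c\le3/4$ is nonnegative for every $k$. For the remaining clause, if there is one, choose the index $k$ of a true literal.
- **(T2)** If $h\ge-\epsilon$ and $\chi_c\ge15/16$, then $L_{c,k}(q)\ge1/2-\epsilon$ for some $k$.

For each clause $c$, we will give a disturbance that vanishes on $[0,2]$ and forces $\chi_c(T)\ge15/16$ under every $\epsilon$-correct controller. By causality, $q(2)$ is the same for all these disturbances. If $\epsilon T<1/2$, then (T2) and the freezing task show that $q(2)$ gives a satisfying assignment.

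*Proof of item 3.* Add a state $y\in\mathbb R^M$ with $\dot y=-y+p$, where $p$ lies in the convex hull of the origin and the $M$ coordinate vectors. Put $\chi_c=y_c$, $T=5$ and $\epsilon=1/20$.

We always have $y\ge0$ and $\sum_cy_c\le1$. By (T1), a satisfying assignment gives a $0$-correct controller. Conversely, the disturbance that is zero on $[0,2]$ and then equals the $c$-th coordinate vector gives $\chi_c(5)=1-e^{-3}>15/16$.

*Proof of item 2.* Here a scalar disturbance transmits a codeword that names the clause. Let $n_b=8\lceil\log_2M\rceil$. Choose $\omega^1,\dots,\omega^M\in\{-1,1\}^{n_b}$ that differ pairwise in at least $n_b/4$ positions. By Hoeffding's inequality, a Hamming ball of radius $n_b/4$ contains at most a fraction $e^{-n_b/8}\le1/M$ of the cube. A greedy search therefore finds such words in time polynomial in $M$. Put

$$\delta=\frac1{\lceil\sqrt{n_b}\rceil},\qquad\epsilon=2^{-10}\delta,\qquad\eta=\frac\delta4=256\epsilon,\qquad t_j=2+j\delta,\qquad T=4+\lceil\sqrt{n_b}\rceil .$$

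Then $t_{n_b}+2\le T$ and $\epsilon T<1/64$.

Add a scalar state with $\dot y=-y+p$ and $p\in[-1,1]$. For each $j\in[n_b]$, add two single integrators $\alpha_j,\beta_j$ and a double integrator with position $z_j$. Impose the following tasks.

- At time $t_j$: $\alpha_j\ge\min\{y,\eta\}$ and $\beta_j\le\max\{y,-\eta\}$. Each is a predicate with two pieces.
- At time $t_j+2$: $\alpha_j+4\le\eta z_j\le\beta_j-4$.
- Throughout $[t_j+2,t_{j+1}+2]$, or $[t_j+2,T]$ if $j=n_b$: $\dot z_1=\dots=\dot z_j=0$.
- At time $T$: the test (12), with $\chi_c=n_b^{-1}\sum_j\omega^c_jz_j$.

All tasks are two-level. The width is bounded because $\delta>\epsilon$.

Suppose that the formula is satisfiable. Up to time $t_j$, let $\alpha_j$ and $\beta_j$ both follow $y$ clipped to $[-\eta,\eta]$. This is causal, and it respects the input bound because $|\dot y|\le2$. Let $y_j$ be their common value at $t_j$.

During the next two time units, lower $\alpha_j$ and raise $\beta_j$ at speed $2$, and bring $z_j$ to rest at $y_j/\eta\in[-1,1]$. Then hold all three still. The first three families of tasks are satisfied. Since $\|z\|\le1$, all scores are at most $1$. The distance between codewords gives $\chi_c+\chi_{c'}\le3/2$ for $c\ne c'$. Hence (T1) applies, and the controller is $0$-correct.

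Conversely, take an $\epsilon$-correct controller and a clause $c$. Let the disturbance keep $y=0$ on $[0,2]$, move $y$ linearly through the values $y(t_j)=\eta\,\omega^c_j$, and hold it afterwards. This is admissible because

$$|p|=|\dot y+y|\le2\eta/\delta+\eta\le1 .$$

If $\omega^c_j=1$, then $\alpha_j(t_j)\ge\eta-\epsilon$. The speed of $\alpha_j$ is at most $2+\epsilon$, so $\alpha_j(t_j+2)\ge\eta-4-3\epsilon$. The second task then gives

$$z_j(t_j+2)\ge1-4\epsilon/\eta=63/64 .$$

The later drift of $z_j$ is at most $\epsilon T<1/64$, so $z_j(T)\ge31/32$. If $\omega^c_j=-1$, the same argument with $\beta_j$ gives $z_j(T)\le-31/32$. Thus $\chi_c(T)\ge31/32$, as required.

Finally, $1/\epsilon^2=\Theta(\log M)$. The excluded running time would decide 3-SAT in time $2^{M^{o(1)}}$, which contradicts ETH. $\blacksquare$
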